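# POLYNOMIAL GROWTH OF LIPSCHITZ CONSTANTS FOR NONAUTONOMOUS MONOTONE FLOWS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** If maximal monotone operators $A(t)$ with a common domain depend on time in a Lipschitz way, the solutions of $\dot u+A(t)u\ni0$ starting in that domain have Lipschitz constant $O(T)$ on $[0,T]$. We study how far this hypothesis can be relaxed in Euclidean $\mathbb R^d$. Put $m=\lfloor d/2\rfloor$. If the time dependence is merely bounded, these solutions are still Lipschitz on $[0,T]$, with constant $O(T^m)$. Conversely, given $d\ge2$ and any non-Lipschitz concave modulus of continuity, we construct for each large $T$ a normalized problem with that modulus whose solution has Lipschitz constant at least $cT^{(m+1)/2}$. Thus the normalized worst case is $O(T)$ if and only if $d\le3$ or the modulus is Lipschitz. In odd dimension $d\ge 3$, a single trajectory achieves the lower bound along a sequence of times, up to a factor that vanishes as slowly as desired. The exact exponent for $d\ge4$ is left open.

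## 1. Introduction

A basic question about the differential inclusion

$$\dot u+A(t)u\ni0,\tag{1.1}$$

where the $A(t)$ are maximal monotone operators with a common domain $D$, is how much regularity of $t\mapsto A(t)$ is needed for the solutions to be Lipschitz continuous. As in [1, 7], we measure the time dependence by a *coupling function* $\Theta$ such that

$$\langle v-\widehat v,x-\widehat x\rangle\ge-\Theta(t,s)|x-\widehat x|\qquad\text{for all }[x,v]\in A(t),\ [\widehat x,\widehat v]\in A(s).\tag{1.2}$$

Lipschitz estimates for (1.1) were obtained by Crandall and Pazy [5] and by Kobayasi, Kobayashi and Oharu [7]. Alvarez and Peypouquet refined them through a nonautonomous Kobayashi inequality. If $\Theta(t,s)\le L|t-s|$, their Corollary 4.9 in [1] gives on $[0,T]$ the Lipschitz constant

$$\sqrt2\sup_{t\le T}|||A(t)u(0)|||+LT,\tag{1.3}$$

where $|||Ax|||=\inf\{|v|:v\in Ax\}$. They pay particular attention to the dependence of such constants on $T$. For a Hölder coupling their estimates yield only Hölder continuity, and for a bounded one they yield no modulus of continuity.

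In infinite dimension this loss is real (Example 2.2; see [11] for a related obstruction to well-posedness). In finite dimension, Bénilan and Brézis [2, 3] proved that solutions of $\dot u+Au\ni f$ with integrable $f$ are absolutely continuous. Lipschitz bounds are available under a growth condition on $|||A(t)x|||$, as in [8]. In general, however, this quantity is not locally bounded on $D$. We know of no earlier Lipschitz estimate for arbitrary maximal monotone operators under bounded forcing.

Our first goal is to show that in $\mathbb R^d$ a bounded coupling suffices, and that the Lipschitz constant is then $O(T^{m})$ with $m=\lfloor d/2\rfloor$.

Our second goal is to show that a degree proportional to the dimension is unavoidable. As soon as $L|t-s|$ is replaced by a non-Lipschitz modulus, the normalized worst case is at least of order $T^{(m+1)/2}$ for $d\ge2$. So the linear growth in (1.3) needs no time regularity when $d\le3$, and needs the full Lipschitz hypothesis when $d\ge4$.

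Some ingredients are classical. The length estimate (4.4) is the one underlying [2]. The fact that recurrence makes a contraction flow isometric goes back to Dafermos and Slemrod [6], and we use an approximate version. Packing arguments for directions are familiar from the study of descent curves [9]. Our examples start from planar resonance, which Sharifnassab and Golestani [12] use for a different purpose, namely to bound from below the distance between perturbed and unperturbed trajectories. The new mechanism here makes successive resonances multiply one another.

Section 2 fixes the setting. The results are stated in Section 3 and proved in Section 4.

## 2. Preliminaries

The space $\mathbb R^d$ has its Euclidean norm $|\cdot|$, and $\mathbb C$ has the real inner product $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. We identify operators with their graphs. The Lipschitz constant of $u$ on $[0,T]$ is denoted by $\operatorname{Lip}_T(u)$.

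We use the following facts from [3, Chapter III, in particular Propositions 3.6 and 3.8]. Let $A$ be maximal monotone on $\mathbb R^d$, let $f$ be locally integrable, and let $u_0\in\overline{D(A)}$. Then

$$\dot u+Au\ni f\quad\text{a.e.},\qquad u(0)=u_0,\tag{2.1}$$

has a unique locally absolutely continuous solution. It is the only continuous function starting at $u_0$ that satisfies

$$\tfrac12|u(t)-y|^2-\tfrac12|u(s)-y|^2\le\int_s^t\langle f-w,u-y\rangle\qquad(s\le t,\ [y,w]\in A).\tag{2.2}$$

We also use that the sum of a maximal monotone operator and the subdifferential of a finite convex function is maximal monotone.

A *$\theta$-trajectory* of a monotone operator $A$ is a locally absolutely continuous $u:[0,\infty)\to\mathbb R^d$ such that, for almost every $t$, some $g\in Au(t)$ satisfies $|\dot u(t)+g|\le\theta$.

A continuous $u:[0,\infty)\to\mathbb R^d$ is a *DS-limit solution* of (1.1) if, on each bounded interval, it is a uniform limit of piecewise constant interpolations of proximal schemes

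$$x_0=u(0),\qquad x_k=(I+\lambda_kA(t_k))^{-1}x_{k-1},\qquad t_k=\lambda_1+\dots+\lambda_k,$$

whose largest stepsize tends to zero.

**Lemma 2.1.** *If (1.2) holds with $\Theta\le\theta$, every DS-limit solution of (1.1) is a $\theta$-trajectory of $A(0)$.*

*Proof.* Let $[x,v]\in A(t)$. By (1.2), this pair is monotonically related to the maximal monotone operator $A(0)+\theta\,\partial|\cdot-x|$, so it belongs to that operator. Hence $v$ is within distance $\theta$ of a point of $A(0)x$.

A proximal scheme therefore satisfies $(x_k-x_{k-1})/\lambda_k+A(0)x_k\ni f_k$ with $|f_k|\le\theta$. For $[y,w]\in A(0)$ this gives

$$\tfrac12|x_k-y|^2-\tfrac12|x_{k-1}-y|^2\le\lambda_k\langle f_k-w,x_k-y\rangle.$$

On a bounded interval, take a weak-* limit $f$ of the step functions with values $f_k$. Summing and passing to the limit yields (2.2) with $|f|\le\theta$. ■

Conversely, (2.1) is the case $A(t)=A-f(t)$ of (1.1), with $\Theta(t,s)=|f(t)-f(s)|$. For continuous $f$ its solution is a DS-limit solution [4]. All our examples have this form.

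**Example 2.1.** On $\mathbb C$, take $Az=-i\nu z$ and $f(t)=e^{i\nu t}$ with $\nu>0$. Then $u(t)=te^{i\nu t}$ has $\operatorname{Lip}_T(u)\ge\nu T$. Thus linear growth occurs already in the plane. Since $\nu$ is arbitrary, an estimate for bounded couplings must involve $A$ at points other than $u(0)$. □

**Example 2.2.** On complex $\ell^2$, take $(Az)_n=-i4^nz_n$ and $f(t)=(2^{-n}e^{i4^nt})_{n\ge1}$. The forcing is bounded and $\frac12$-Hölder. The mild solution $u(t)=tf(t)$ is Lipschitz on no interval, because $|f(t+\pi4^{-n})-f(t)|\ge2^{1-n}$. □

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. We write $\omega'(0)=\lim_{h\downarrow0}\omega(h)/h\in(0,\infty]$. A function $f$ *has modulus* $\omega$ if $|f(t)-f(s)|\le\omega(|t-s|)$ for all $s,t$.

## 3. Lipschitz estimates

Throughout, $m=\lfloor d/2\rfloor$.

### 3.1. Upper bound

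**Theorem 3.1.** *There is a constant $C_d$ with the following property. Let $A$ be a monotone operator on $\mathbb R^d$ whose domain contains a closed ball $\overline B(\bar y,\rho)$ with $\rho>0$. Let $u$ be a $\theta$-trajectory of $A$ with $u(0)=u_0\in D(A)$. Suppose that $M>0$ bounds $\theta$, $|||Au_0|||$, and $|||Ay|||$ for every $y\in\overline B(\bar y,\rho)$. Then, for all $T>0$,*

$$\operatorname{Lip}_T(u)\le C_dM\left(1+\frac{|u_0-\bar y|+MT}{\rho}\right)^{m}.$$

**Corollary 3.2.** *Let the $A(t)$ be maximal monotone operators on $\mathbb R^d$ with common domain $D$, satisfying (1.2) with $\Theta$ bounded. Every DS-limit solution with $u(0)\in D$ is locally Lipschitz, and $\operatorname{Lip}_T(u)=O(T^m)$ as $T\to\infty$. The same holds for (2.1) when $f\in L^\infty(0,\infty;\mathbb R^d)$ and $u_0\in D(A)$.*

### 3.2. Lower bounds

Call $(A,f)$ an *$\omega$-normalized problem* on $\mathbb R^d$ if

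- $A$ is maximal monotone, its domain contains the closed unit ball, and $|||Ay|||\le1$ on that ball;
- $|f|\le1$ and $f$ has modulus $\omega$.

Its *solution* is the solution of (2.1) with $u_0=0$. Let $\mathcal L_d(T,\omega)$ be the supremum of $\operatorname{Lip}_T(u)$ over these problems. By Theorem 3.1,

$$\mathcal L_d(T,\omega)\le C_d(1+T)^m.\tag{3.1}$$

**Theorem 3.3.** *Let $d\ge2$ and let $\omega$ be a modulus with $\omega'(0)=\infty$. There is $c=c(d,\omega)>0$ such that, for all large $T$,*

$$\mathcal L_d(T,\omega)\ge c\,T^{(m+1)/2}.$$

**Corollary 3.4.** *For any modulus $\omega$, we have $\mathcal L_d(T,\omega)=O(T)$ as $T\to\infty$ if and only if $d\le3$ or $\omega'(0)<\infty$.*

*Proof.* If $\omega'(0)=L<\infty$, monotonicity gives

$$|u(t+h)-u(t)|\le|u(h)-u(0)|+Lht\le(2+Lt)h.$$

The other cases follow from (3.1) and Theorem 3.3. ■

The example in Theorem 3.3 depends on $T$. In odd dimension one problem can serve for infinitely many horizons.

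**Theorem 3.5.** *Let $d=2m+1\ge3$, let $\omega$ be a modulus with $\omega'(0)=\infty$, and let $\psi$ be a positive function tending to $0$ at infinity. There is an $\omega$-normalized problem on $\mathbb R^d$ whose solution satisfies*

$$\limsup_{T\to\infty}\frac{\operatorname{Lip}_T(u)}{\psi(T)\,T^{(m+1)/2}}=\infty.$$

**Remark 3.6.** The exponents $m$ and $(m+1)/2$ agree for $d=2,3$. For $d\ge4$ they differ by a factor smaller than two, and we do not determine the optimal one. □

## 4. Proofs of the estimates

### 4.1. Upper bound

We look at the trajectory backwards from a given time. For $K\ge1$, a *$K$-curve* is a locally absolutely continuous map $x:(-\infty,S]\to\mathbb R^d$, with $S>0$, such that

$$|x(b)-x(a)|\le|x(b+h)-x(a+h)|+h\qquad(h\ge0,\ a+h\le S,\ b+h\le S),\tag{4.1}$$

$$\int_0^s|\dot x|\le K(|x(s)|+s)\qquad(0\le s\le S),\tag{4.2}$$

$$x(0)=0,\qquad |x(S)|\le S.\tag{4.3}$$

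**Proposition 4.1.** *There is $C'_d$ such that every $K$-curve satisfies $|x(s)|\le C'_dK^ms$ on $[0,S]$.*

The proof shows that a large change in mean speed forces an almost closed loop. Each loop spans at least a plane, and loops at well separated speeds are orthogonal.

Suppose that $|x(h_0)|=Vh_0$ for some $h_0\in(0,S]$ and $V>1$. For $W\in[1,V]$ define

$$H(W)=\min\{s\in[h_0,S]:|x(s)|\le Ws\},\qquad r(W)=\max_{[0,H(W)]}|x|.$$

The minimum exists by (4.3). The function $H$ is nonincreasing, and $|x(s)|\ge Ws$ on $[h_0,H(W)]$, with equality at $H(W)$.

**Lemma 4.2.** *For each $\Lambda\ge1$ there is $\Gamma=\Gamma(d,\Lambda)\ge1$ such that, whenever $W_0\ge1$ and $\Gamma W_0\le V$, some $W\in[W_0,\Gamma W_0]$ satisfies $r(W)\ge\Lambda WH(W)$.*

*Proof.* Cover the unit sphere by $N$ sets of diameter at most $1/8$. Choose $k\ge1$ with $(3/2)^k\ge\Lambda$, and set $\Gamma=10^{Nk}$. For $0\le i\le Nk$, put $W_i=10^iW_0$ and $H_i=H(W_i)$. Write $x(H_i)=l_ie_i$, where $l_i=W_iH_i$ and $|e_i|=1$.

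We claim that if $i<j$ and $|e_i-e_j|\le1/8$, then $l_j>\frac32l_i$. Suppose not. Then $H_j\le\frac3{20}H_i$, so $H_i-H_j\in[h_0,H_i]$. By (4.1),

$$|x(H_i)-x(H_j)|\ge|x(H_i-H_j)|-H_j\ge l_i-(W_i+1)H_j\ge l_i-\tfrac15l_j.$$

On the other hand, $l_j\le\frac32l_i$ gives

$$|x(H_i)-x(H_j)|\le|l_i-l_j|+\tfrac18l_j\le l_i-\tfrac13l_j+\tfrac18l_j=l_i-\tfrac5{24}l_j.$$

These inequalities are incompatible, which proves the claim.

Some $k+1$ of the indices have their vectors $e_i$ in one set of the cover. Let $i$ be the first and $j$ the last of them. Since $H_j\le H_i$, we get $r(W_i)\ge l_j\ge\Lambda l_i$. ■

The next two lemmas concern sequences of curves. All quantities, including $K$, may depend on the index, which we omit. The *occupation measure at level $W$* is the image of normalized Lebesgue measure on $[0,H(W)]$ under $s\mapsto x(s)/r(W)$.

**Lemma 4.3.** *Suppose that $WH(W)/r(W)\to0$ and that the occupation measures at level $W$ converge weakly to $\mu$. Then the support of $\mu$ spans a subspace of dimension at least two.*

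*Proof.* Write $H=H(W)$, $r=r(W)$ and $\varepsilon=|x(H)|+H$. Then $\varepsilon=o(r)$. By (4.1), $|x(s)-x(s-H)|\le\varepsilon$ for $s\in[0,H]$. For $0\le a\le b\le H$, two more applications of (4.1) give

$$|x(b-a)|-\varepsilon\le|x(b)-x(a)|\le|x(b-H)-x(a-H)|+2\varepsilon\le|x(b-a)|+3\varepsilon.$$

Taking $b=H$ shows that $|x(a)|$ and $|x(H-a)|$ differ by at most $4\varepsilon$. Consequently, for every $a\in[0,H]$ and almost every $s\in[0,H]$,

$$\Big|\,|x(s)-x(a)|-|x((s-a)\bmod H)|\,\Big|\le7\varepsilon.$$

Along a subsequence, the sets $x([0,H])/r$ converge in Hausdorff distance to a compact connected set $\Sigma$. It contains $0$, a unit vector, and the support of $\mu$. Translation modulo $H$ preserves Lebesgue measure. The last inequality therefore shows that the distribution of $y\mapsto|y-z|$ under $\mu$ is the same for all $z\in\Sigma$.

Comparing with a point of the support, we see that every ball centered on $\Sigma$ has positive mass. Hence $\Sigma=\operatorname{supp}\mu$. Comparing second moments, we see that $\Sigma$ lies on a sphere centered at the mean of $\mu$. A line meets a sphere in at most two points, and $\Sigma$ is connected and not a singleton. So $\Sigma$ lies in no line. ■

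**Lemma 4.4.** *Suppose that two levels $W,W'$ both satisfy the hypotheses of Lemma 4.3, with limits $\mu,\mu'$. If $KW/W'\to0$, the supports of $\mu$ and $\mu'$ are orthogonal.*

*Proof.* Denote the corresponding quantities by $H,r$ and $H',r'$. Eventually $H'\le H$. By (4.2),

$$\ell:=\int_0^H|\dot x|\le2KWH.$$

We first separate the scales. Choose $a_0\in(0,H']$ with $|x(a_0)|=r'$. If $r'>2H$, then (4.1) gives $|x(s+a_0)-x(s)|\ge r'/2$ for $0\le s\le H-a_0$. It follows that

$$\ell\ge\lfloor H/a_0\rfloor\,\frac{r'}2\ge\frac{Hr'}{4H'}\ge\frac{W'H}4,$$

which is eventually impossible. Thus $r'\le2H=o(r)$, and $H'\le r'/W'=o(H)$.

For $s\in I=[0,H-H']$ put $\varphi(s)=H'+\int_s^{s+H'}|\dot x|$. Then

$$\frac1H\int_I\varphi\le3KWH'=o(r').$$

For $0\le a\le b\le H'$, inequality (4.1) with shift $b-a$ yields

$$|x(s)-x(a)|\le|x(s)-x(b)|+\varphi(s).$$

Applying this to the pairs $(0,a)$ and $(a,H')$, we obtain

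$$\Big||x(s)|-|x(s)-x(a)|\Big|\le\varphi(s)+W'H'.$$

Multiplying by $|x(s)|+|x(s)-x(a)|\le3r$ gives

$$2|\langle x(s),x(a)\rangle|\le r'^2+3r\big(\varphi(s)+W'H'\big).$$

Divide by $rr'$ and average over $s\in I$ and $a\in[0,H']$. The right side tends to zero, and $I$ fills a proportion $1-o(1)$ of $[0,H]$. Hence $\iint|\langle y,y'\rangle|\,d\mu(y)\,d\mu'(y')=0$. ■

*Proof of Proposition 4.1.* Suppose it is false, and put $\Gamma_n=\Gamma(d,n)$. For each $n$ there are a $K_n$-curve and a time $h_0$ for which $V\ge(n\Gamma_n)^{m+1}K_n^m$.

Set $B=n\Gamma_nK_n$. For $j=0,\dots,m$, Lemma 4.2 provides $W_j\in[B^j,\Gamma_nB^j]$ with $r(W_j)\ge nW_jH(W_j)$. For $i<j$ we have $K_nW_i/W_j\le1/n$.

Pass to a subsequence along which all $m+1$ occupation measures converge. Lemmas 4.3 and 4.4 give $m+1$ mutually orthogonal subspaces of dimension at least two. This is impossible, since $2(m+1)>d$. ■

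*Proof of Theorem 3.1.* Monotonicity gives

$$|u(t+h)-u(s+h)|\le|u(t)-u(s)|+2Mh\quad(h\ge0),\qquad |u(t)-u_0|\le2Mt.$$

For almost every $t$ it also gives $\langle\dot u,u-y\rangle\le2M|u-y|$ for all $y\in\overline B(\bar y,\rho)$.

Put $K=1+(|u_0-\bar y|+2MT)/\rho$. Then $|u-y|\le K\rho$ on $[0,T]$ for all such $y$. Choosing $y=\bar y-\rho\dot u/|\dot u|$ where $\dot u\neq0$, we get

$$\rho|\dot u|\le-\tfrac12\tfrac d{dt}|u-\bar y|^2+2MK\rho.$$

Integration yields

$$\int_s^t|\dot u|\le K\big(|u(t)-u(s)|+2M(t-s)\big)\qquad(0\le s\le t\le T).\tag{4.4}$$

Thus, for every $S\in(0,T]$, the map $x(s)=(u(S-s)-u(S))/(2M)$ is a $K$-curve. Proposition 4.1 gives $\operatorname{Lip}_T(u)\le2MC_d'K^m$. ■

*Proof of Corollary 3.2.* By Lemma 2.1, it suffices to treat a $\theta$-trajectory of a maximal monotone operator $A$, starting in $D(A)$. After a translation, the affine hull of $D(A)$ is a subspace $F$, which we may assume is nonzero. Let $P$ be the orthogonal projection onto $F$. Then $PA$ is monotone on $F$, and $u$ is a $\theta$-trajectory of $PA$.

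The set $D(A)$ has nonempty interior in $F$ [10, Theorem 12.41]. A monotone operator is locally bounded at interior points of its domain [3, Chapter II]. So Theorem 3.1 applies in $F$. ■

### 4.2. Lower bounds

The construction adds one plane at a time. We place a kink of a convex function almost tangentially to the current rotation. Crossing it creates an inward force comparable to $R^{-1/2}$ times the speed of that rotation. At distance $R$ from the unit ball, monotonicity then permits a rotation in a new plane with speed comparable to $R$ times that force. Each plane thus gains a factor of order $\sqrt R$.

Fix a modulus $\omega$ with $\omega'(0)=\infty$. Choose $C\ge1$ so that $\widetilde\omega=C\omega$ satisfies $\widetilde\omega(h)\ge2\min\{1,h\}$, and put $\sigma=1/(3C)$. At the end we shall apply the rescaling

$$(A,f,u)\longmapsto\big(\sigma A,\ \sigma f(\sigma\,\cdot),\ u(\sigma\,\cdot)\big).\tag{4.5}$$

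It preserves (2.1). It produces an $\omega$-normalized problem whenever $A$ is maximal monotone, $|||Ay|||\le2$ on the closed unit ball, $|f|\le2$, and $f$ has modulus $3\widetilde\omega$.

A *pulse* is a function on a compact interval that vanishes at both ends, is bounded by $1$, and has modulus $\widetilde\omega$. A function consisting of pulses on nonoverlapping intervals, and zero elsewhere, is bounded by $1$ and has modulus $2\widetilde\omega$.

Let $E_j=\mathbb R\times\mathbb C^j$, with points $y=(y_0,y_1,\dots,y_j)$. On each $E_j$, let $J$ be the skew map $Jy=(0,-iy_1,0,\dots,0)$.

**Proposition 4.5.** *Let $m\ge1$, $R\ge16m$, $X\in\{0\}\cup[1,\infty)$ and $\beta\in[0,1]$, with $\beta X\le R/2$. Put $\zeta=1+i/\sqrt R$ and*

$$Z=\{y\in E_m:\ \langle\zeta,y_1\rangle-\beta y_0\le R/4,\quad |y_k|\le1\text{ for }2\le k\le m\}.$$

*There are a monotone map $Q:E_m\to E_m$, a time $\tau\le X+R+3$, and a continuous piecewise $C^1$ curve $u:[0,\tau]\to E_m$ with $u(0)=0$, such that:*

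*(a) $\langle Qu(t),u(t)-y\rangle\ge0$ for all $t\in[0,\tau]$ and $y\in Z$;*

*(b) apart from finitely many times, $\dot u+Ju+Qu$ equals a finite succession of pulses;*

*(c) the left derivative at $\tau$ satisfies $|\dot u(\tau)|\ge(60m)^{1-m}R^{(m+1)/2}$;*

*(d) each $u(t)$ lies on the half-line $[0,\infty)\times\{0\}$ or within distance $1$ of the disc $\{(X,y_1,0,\dots,0):|y_1|\le R\}$.*

*If $X=\beta=0$, the zeroth coordinates of $u$ and $Qu$ vanish.*

*Proof.* For $1\le j\le m$ set

$$\xi_j=(-\beta,\zeta,\dots,\zeta)\in E_j,\qquad b_j=\sqrt R\left(\frac{\sqrt R}{60m}\right)^{j-1},$$

and let $Z_j$ be the projection of $Z$ onto $E_j$. Note that

$$|\zeta|\le1+\tfrac1{2R},\qquad|\xi_j|^2\le3m,\qquad\langle\xi_j,y\rangle\le\tfrac R4+2m\le\tfrac{3R}8\quad(y\in Z_j).\tag{4.6}$$

We construct inductively a monotone map $Q_j$ on $E_j$, a curve $u:[0,T_j]\to E_j$ satisfying (b) with $Q_j$, and an open neighborhood $O_j$ of $u(T_j)$, with these properties:

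1. $Q_j$ is affine on $O_j$. Moreover, $\langle Q_jp,p-y\rangle\ge0$ whenever $y\in Z_j$ and $p$ belongs to $O_j$ or to the curve.
2. $\alpha_j:=\langle\xi_j,u(T_j)\rangle\ge R/2$, and $\langle\xi_j,u(t)\rangle\le\alpha_j$ for all $t\le T_j$.
3. The left derivative $w_j=\dot u(T_j)$ equals $-(J+Q_j)u(T_j)$, and satisfies $\langle\xi_j,w_j\rangle\ge b_j$ and $|w_j|\ge\sqrt R\,b_j$.

*The first plane.* Take $Q_1=0$ and $O_1=E_1$. For $l\ge1$ define

$$\chi_l(t)=\int_0^t\min\{s,1,l+1-s\}\,ds\qquad(0\le t\le l+1).$$

This function increases from $0$ to $l$. If $X\ge1$, put $T_0=X+1$ and $u(t)=(\chi_X(t),0)$ on $[0,T_0]$. If $X=0$, put $T_0=0$. Then let $T_1=T_0+R+1$ and

$$u(t)=\big(X,\ \chi_R(t-T_0)e^{i(t-T_1)}\big)\qquad(T_0\le t\le T_1).$$

On each piece, $\dot u+Ju$ is $2$-Lipschitz, bounded by $1$, and zero at both ends. So it is a pulse. Property 1 is trivial, and property 3 holds because $w_1=(0,iR)$.

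We have $\alpha_1=R-\beta X\ge R/2$, and $\langle\xi_1,u\rangle\le0$ on $[0,T_0]$. On the second piece, with $s=T_1-t$,

$$\langle\zeta,u_1(t)\rangle=\chi_R(t-T_0)\big(\cos s-R^{-1/2}\sin s\big).$$

This is at most $R$ for $s\le\pi$. For $s\ge\pi$ it is at most $(R-2)|\zeta|\le R$. This proves property 2.

*Adding a plane.* Assume stage $j<m$ is complete. Put

$$c_j=\frac{b_j}{6m},\qquad V=\frac{c_jR}{10}=\sqrt R\,b_{j+1}.$$

In $O_j$, solve the affine equation

$$\dot p=-(J+Q_j)p-c_j\xi_j,\qquad p(T_j)=u(T_j).$$

By property 3 and (4.6), $\langle\xi_j,\dot p(T_j)\rangle\ge b_j/2$. We can therefore choose $T_{j+1}\in(T_j,T_j+1/m]$ so that, on $[T_j,T_{j+1}]$,

$$p(t)\in O_j,\qquad\langle\xi_j,\dot p(t)\rangle\ge b_j/4,\qquad|p(t)-p(T_j)|\le\tfrac1{2m}.\tag{4.7}$$

Fix a smooth nondecreasing function $\chi$ equal to $0$ for $t\le T_j$ and to $1$ for $t\ge T_{j+1}$. For $0<\eta\le1/(2m)$, put

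$$\nu=V/\eta,\qquad z(t)=\eta\chi(t)e^{i\nu(t-T_{j+1})}.$$

As $\eta\to0$, the function $\dot z-i\nu z=\eta\dot\chi\,e^{i\nu(t-T_{j+1})}$ tends uniformly to zero, while its Lipschitz constant stays bounded. Since $\widetilde\omega'(0)=\infty$, it is a pulse on $[T_j,T_{j+1}]$ for small $\eta$. Fix such an $\eta$.

The new curve is $(u(t),0)$ up to time $T_j$, and $(p(t),z(t))$ afterwards. Define

$$Q_{j+1}(p,z)=\Big(Q_jp+c_j\xi_j\mathbf 1_{\{\langle\xi_j,p\rangle>\alpha_j\}},\ -i\nu z\Big),$$

$$O_{j+1}=\{(p,z):p\in O_j,\ \langle\xi_j,p\rangle>\alpha_j,\ \nu|z|<c_jR/8\}.$$

The indicator term is a selection of the subdifferential of $c_j(\langle\xi_j,\cdot\rangle-\alpha_j)_+$, so $Q_{j+1}$ is monotone. It is affine on $O_{j+1}$.

By property 2, $Q_{j+1}(u,0)=(Q_ju,0)$ on the old part of the curve. The part with $t>T_j$ lies in $O_{j+1}$, by (4.7) and $\nu|z|\le V$. The forcing there is $(0,\dot z-i\nu z)$, so (b) is preserved.

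For $(p,z)\in O_{j+1}$ and $(y,y')\in Z_{j+1}$, properties 1 and 2 and (4.6) give

$$\langle Q_{j+1}(p,z),(p-y,z-y')\rangle\ge c_j\big(\alpha_j-\langle\xi_j,y\rangle\big)-\nu|z|\ge\frac{c_jR}8-\nu|z|>0.$$

This proves property 1 at stage $j+1$.

For property 2, note that $\alpha_{j+1}=\langle\xi_j,p(T_{j+1})\rangle+\eta>\alpha_j$. So only the new part needs checking. With $s=T_{j+1}-t$, (4.7) gives

$$\alpha_{j+1}-\langle\xi_{j+1},(p(t),z(t))\rangle\ge\frac{b_js}4+\eta-\eta\chi(t)\big(\cos\nu s-R^{-1/2}\sin\nu s\big).$$

The right side is nonnegative if $\nu s\le\pi$. If $\nu s\ge\pi$, it is at least

$$\frac{\pi b_j}{4\nu}-\frac\eta{2R}=\frac\eta R\Big(15\pi m-\frac12\Big)>0.$$

Finally, the forcing vanishes at $T_{j+1}$, and $w_{j+1}=(\dot p(T_{j+1}),iV)$. Hence $|w_{j+1}|\ge V$ and

$$\langle\xi_{j+1},w_{j+1}\rangle\ge\langle\zeta,iV\rangle=b_{j+1}.$$

This is property 3, and the induction is complete.

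Take $Q=Q_m$ and $\tau=T_m$. Properties 1 and 3 give (a) and (c). Each added piece lasts at most $1/m$ and stays within $1/m$ of its starting point. This gives (d) and the bound on $\tau$. The last assertion is clear from the formulas. ■

*Proof of Theorem 3.3.* For large $T$, apply Proposition 4.5 with $X=\beta=0$ and $R=\sigma T-3$. The set $Z$ contains the closed unit ball. Since $J$ is skew and $Q$ is monotone, (a) shows that

$$\{[u(t),Ju(t)+Qu(t)]:0\le t\le\tau\}\ \cup\ \{[y,Jy]:|y|\le1\}$$

is a monotone set. If $d=2m$, restrict it to the subspace $y_0=0$, which contains the curve and all the values. Let $A$ be a maximal monotone extension in $\mathbb R^d$.

Let $f$ be the forcing in (b), extended by zero. By uniqueness, the solution of (2.1) starting at $0$ agrees with $u$ on $[0,\tau]$, and $\tau\le\sigma T$. After the rescaling (4.5), (c) gives

$$\mathcal L_d(T,\omega)\ge\sigma(60m)^{1-m}(\sigma T-3)^{(m+1)/2}.\qquad■$$

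*Proof of Theorem 3.5.* Take numbers $R_1\ge16m$ and $R_n\ge8R_{n-1}$, to be specified below. Apply Proposition 4.5 with

$$R=R_n,\qquad X=X_n=10^nR_n,\qquad\beta=\tfrac12\,10^{-n}.$$

Denote the resulting objects by $u^n,Q^n,Z^n,\tau_n$.

For $k\ne n$, the curve $u^k$ lies in $Z^n$. This is clear for its points on the half-line. By (d), any other point $y$ of $u^k$ satisfies $|y_j|\le1$ for $j\ge2$, together with $|y_1|\le R_k+1$ and $y_0\ge X_k/2$. The linear form defining $Z^n$ is then at most

$$2R_k-\tfrac14\,10^{k-n}R_k.$$

This is negative for $k>n$, and at most $R_n/4$ for $k<n$.

Adding the two inequalities (a), we get $\langle Q^ny-Q^ky',y-y'\rangle\ge0$ for $y$ on $u^n$ and $y'$ on $u^k$. Hence all the pairs $[u^n(t),(J+Q^n)u^n(t)]$, together with the pairs $[y,Jy]$ for $|y|\le1$, form a monotone set. Let $A_0$ be a maximal monotone extension, and put

$$N(y)=\max\{|y_0|,|(y_1,\dots,y_m)|\},\qquad A=A_0+\partial N.$$

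Let $e=(1,0,\dots,0)$. By (d), $e\in\partial N(y)$ at every point of every curve $u^n$. Also $\lambda e\in\partial N(0)$ for $0\le\lambda\le1$.

We build the forcing in cycles, each of which starts with the solution at the origin. Cycle $n$ has four steps.

1. Raise $f$ linearly from $0$ to $e$ in unit time. The solution remains at $0$.
2. Apply $e$ plus the pulses of $u^n$ for time $\tau_n$. The solution follows $u^n$.
3. Lower $f$ linearly from $e$ to $0$ in unit time.
4. Keep $f=0$ until the solution reaches the origin.

Since $0\in A_00$, we have $\frac d{dt}|u|\le|f|-1/\sqrt2$ almost everywhere on $\{u\ne0\}$. So the last step takes at most $\sqrt2(X_n+R_n+2)$. Cycle $n$ therefore lasts between $2$ and $3X_n$, and the first $n$ cycles end by time $4X_n$.

The resulting forcing is bounded by $2$ and has modulus $3\widetilde\omega$, and $|||Ay|||\le2$ on the unit ball. Apply (4.5), denote the rescaled solution again by $u$, and put $S_n=4X_n/\sigma$. By (c),

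$$\operatorname{Lip}_{S_n}(u)\ge\sigma(60m)^{1-m}R_n^{(m+1)/2}=c'\,10^{-n(m+1)/2}S_n^{(m+1)/2},$$

where $c'>0$ depends only on $m$ and $\omega$. It remains to choose each $R_n$ so large that $\psi(S_n)\le10^{-n(m+1)/2}/n$. ■
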